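\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bo}{\bm{o}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
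\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\sa}{\sigma_\alpha}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Sharp Dependence on Dimension, Confidence, and Conditioning\\ for the Last Iterate of Two-Point Zeroth-Order SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sharpen the high-probability analysis of same-sample two-point Gaussian
zeroth-order SGD on $L$-smooth, $\mu$-strongly convex objectives with
sub-Gaussian gradient noise of level $\sigma$. Write $\kappa=L/\mu$. The best
previous last-iterate bound has a noise term of order at least
$\sigma^2\kappa d\log T\log(1/\delta)/(\mu T)$, and it attains this order only
for a restricted range of $T$ and $\delta$. For the same algorithm and
assumptions, and for all $d$, $T$, and $\delta$, we prove a bound whose leading
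noise term is
\[
\frac{\sigma^2}{\mu}\cdot\frac{d\log(e\kappa)+\log(1/\delta)}{T}.
\]
Thus dimension and confidence add, the factor $\log T$ disappears, and $\kappa$
is replaced by its logarithm. We construct instances on which this logarithm
does occur. Multiplying the stepsizes by $1-t/T$ removes it, and the resulting
rate $\sigma^2(d+\log(1/\delta))/(\mu T)$ is minimax optimal among all
two-point algorithms. The upper bounds follow from showing that a high power of
a shifted Moreau envelope is a supermartingale.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\RR^d}f(\bx)=\EE_\xi[f(\bx;\xi)]
\end{equation}
when each sample $f(\cdot;\xi)$ can be evaluated at two points but cannot be
differentiated. The usual method takes a finite difference along a Gaussian
direction and uses it in place of a stochastic gradient
\citep{ghadimi2013,duchi2015,nesterov2017}. We ask how large the error of its
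final iterate can be, outside an event of probability $\delta$.

For smooth, strongly convex $f$ and sub-Gaussian gradient noise, the strongest
answer we know is that of \citet{ye2026a}. Let $\kappa=L/\mu$ be the condition
number, $T_0=32d\kappa$, and $N=T+T_0$. The noise term in that bound is of order
\begin{equation}\label{eq:ye}
\frac{\sigma^2}{\mu}\cdot\frac{\kappa\,d\,\Gamma\log N}{N},
\qquad
\Gamma:=\log\frac1\delta+\log T_0+\log\log N .
\end{equation}
The original theorem requires $d\ge16\log(6T/\delta)$. Its July 2026 revision
allows $d\ge2$, at the price of a factor $\exp(\cO(\Gamma/T_0))$, which is
polynomial in $1/\delta$ for a fixed problem. In both versions, dimension,
confidence, conditioning, and $\log N$ are multiplied together.

Two obstacles stand in the way of separating these factors. The first is the
choice of potential. A recursion for $f(\bx_t)$ charges every noise increment
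at the largest curvature $L$ and forgets it at the slowest rate $\mu$, which
produces the factor $\kappa$. A flatter potential reduces the charge. It also
decreases more slowly, however, and the random direction creates noise
proportional to $\norm{\nabla f(\bx_t)}$ that this slower decrease must absorb.

The second obstacle concerns tails. The estimator has total variance of order
$d(\sigma^2+\norm{\nabla f}^2)$, but its variance along a fixed direction is
only of order $\sigma^2+\norm{\nabla f}^2$. A sharp bound should multiply
$\log(1/\delta)$ by the second quantity. A projection of the estimator is a
product of three sub-Gaussian factors, so it is not sub-Gaussian at that scale.

\paragraph{Contributions.}
We prove the following under the assumptions of \citet{ye2026a}.
\begin{enumerate}[(i)]
\item For the unchanged algorithm, Theorem~\ref{thm:main} replaces
Eq.~\eqref{eq:ye} by $\sigma^2(d\log(e\kappa)+\log(1/\delta))/(\mu N)$, plus
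explicit noise terms that are $\cO(N^{-2})$. The theorem holds for all $d$, $T$,
and $\delta$, and it has a time-uniform form.
\item With linearly tapered stepsizes, the same theorem gives
$\sigma^2(d+\log(1/\delta))/(\mu N)$. By Theorem~\ref{thm:lower}(a), no
two-point algorithm has a better leading term, up to a universal constant.
\item Without the taper, the factor $\log\kappa$ cannot be removed
(Theorem~\ref{thm:lower}(b)). Our second-order term
$\sigma^2\kappa d\log^2(1/\delta)/(\mu N^2)$ is also attained whenever
$\log(1/\delta)\le8d$ (Theorem~\ref{thm:lower}(c)).
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states
the results. Sections~\ref{sec:upper} and~\ref{sec:lower} derive the upper and
lower bounds from a sequence of lemmas, which are proved in the appendix.

\subsection{Related Work}

\paragraph{Two-point zeroth-order methods.}
\citet{ghadimi2013} and \citet{nesterov2017} analyze Gaussian finite
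differences in expectation. \citet{duchi2015} and \citet{shamir2017} determine
the dimension dependence for convex problems, and our minimax bound uses
Gaussian linear perturbations in the manner of the former. We also use the
observation of \citet{flaxman2005} that a spherical estimator is unbiased for a
smoothed objective. \citet{ye2026b} bounds regret with high probability for
Lipschitz strongly convex losses, which does not control the last iterate. The
closest work is \citet{ye2026a}, from which we take the algorithm and the
assumptions. Our treatment of the first iterations also follows its idea of
accumulating random contractions over many directions.

\paragraph{Last iterates of first-order SGD.}
\citet{liu2023} prove high-probability last-iterate bounds under sub-Gaussian
noise. For smooth, strongly convex objectives, \citet{chen2025} obtain the noise
term $\sigma^2(\kappa+\log(1/\delta))/(\mu T)$. They also make it time-uniform
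by applying Ville's inequality on geometric blocks, a device we reuse. These
results assume a uniform tail bound on the gradient error, which the two-point
estimator does not satisfy. In nonsmooth optimization, \citet{harvey2019} show
that the last iterate can lose a factor $\log T$. Our polyhedral construction
borrows their triangular pattern of slopes, although the mechanism that drives
the iterate upward is different. Horizon-dependent stepsizes are known to remove
such logarithms \citep{jain2019}, and linear decay is a standard choice for this
purpose \citep{zamani2023,defazio2023}.

\paragraph{Moreau-envelope potentials.}
\citet{grimmer2026} and \citet{condat2026} bound the expected error of
first-order SGD through a Moreau envelope whose parameter is proportional to the
sum of the remaining stepsizes. This potential is theirs. Our addition is a
one-step bound for its high moments under random-direction updates
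(Lemma~\ref{lem:step}), which deals with both obstacles described above.

Table~\ref{tab:rates} lists the bounds that concern our oracle model.

\begin{table}[tb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
\textbf{Reference}&\textbf{Method}&\textbf{Range}&\textbf{Leading noise term}\\\hline
\citet{ye2026a}&Standard steps&$d\ge16\log(6T/\delta)$&$\kappa d\,\Gamma\log N$\\
\citet{ye2026a}, revised&Standard steps&$d\ge2$, $\Gamma\lesssim T_0$&$\kappa d\,\Gamma\log N$\\
Theorem~\ref{thm:main}&Standard steps&All $d,T,\delta$&$d\log(e\kappa)+\log(1/\delta)$\\
Theorem~\ref{thm:main}&Tapered steps&All $d,T,\delta$&$d+\log(1/\delta)$\\
Theorem~\ref{thm:lower}(a), lower bound&Any&$\delta\le1/8$&$d+\log(1/\delta)$\\\hline
\end{tabular}
\caption{Error at confidence $1-\delta$, in units of $\sigma^2/(\mu N)$ and up to
universal constants. Initialization, smoothing, and higher-order terms are
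omitted.}
\label{tab:rates}
\end{table}

\section{Preliminaries and Assumptions}\label{sec:prelim}

\subsection{Preliminaries}

For a radius $\alpha>0$, a direction $\bu$, and a sample $\xi$, let
\begin{equation}\label{eq:g}
\bg(\bx;\xi)=\frac{f(\bx+\alpha\bu;\xi)-f(\bx-\alpha\bu;\xi)}{2\alpha}\,\bu .
\end{equation}
We write $\kappa=L/\mu$, $T_0=32d\kappa$, $T_t=t+T_0$, and $N=T+T_0$, and we
consider two schedules:
\begin{equation}\label{eq:schedules}
\gamma_t=\frac{4}{\mu T_t}\quad\text{(standard)},
\qquad\qquad
\gamma_t=\frac{4}{\mu T_t}\Bigl(1-\frac tT\Bigr)\quad\text{(tapered)}.
\end{equation}
With the standard schedule and $\alpha=(dN)^{-1/2}$, Algorithm~\ref{alg:zo} is
exactly the method of \citet{ye2026a}.

\begin{algorithm}[t]
\caption{Two-Point Gaussian Zeroth-Order SGD}\label{alg:zo}
\begin{algorithmic}[1]
\STATE {\bf Input:} deterministic $\bx_0$, horizon $T$, radius $\alpha$, and a schedule from Eq.~\eqref{eq:schedules}.
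\FOR{$t=0,\dots,T-1$}
\STATE Sample $\bu_t\sim\cN(0,\bm I_d)$ and $\xi_t$, independently of each other and of the past.
\STATE Form $\bg(\bx_t;\xi_t)$ by Eq.~\eqref{eq:g} with direction $\bu_t$.
\STATE Set $\bx_{t+1}=\bx_t-\eta_t\,\bg(\bx_t;\xi_t)$, where $\eta_t=d\gamma_t/\norm{\bu_t}^2$.
\ENDFOR
\STATE {\bf Output:} $\bx_T$.
\end{algorithmic}
\end{algorithm}

Both schedules satisfy $4/T_t-4/T\le\mu\gamma_t\le4/T_t$. Hence
\begin{equation}\label{eq:steps}
\gamma_tdL\le\frac18,
\qquad
\exp\Bigl(-\mu\sum_{t=s}^{k-1}\gamma_t\Bigr)\le e^4\Bigl(\frac{T_s}{T_k}\Bigr)^4
\quad(0\le s\le k\le T).
\end{equation}
Let $\cF_t$ be generated by $(\bu_s,\xi_s)_{s<t}$, let $\bx^*$ minimize $f$, and
put $\Delta_t=f(\bx_t)-f(\bx^*)$. For a scalar random variable,
$\norm{X}_q=(\EE|X|^q)^{1/q}$. The letters $C$ and $c$ denote positive universal
constants whose values may change between occurrences.

\subsection{Assumptions}

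A function is called $L$-smooth if its gradient is $L$-Lipschitz.

\begin{assumption}\label{ass:f}
The objective $f$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$.
\end{assumption}

\begin{assumption}\label{ass:sample}
The map $(\bx,\xi)\mapsto f(\bx;\xi)$ is measurable, almost every
$f(\cdot;\xi)$ is $L$-smooth, and $\EE_\xi\nabla f(\bx;\xi)=\nabla f(\bx)$ for
all $\bx$.
\end{assumption}

\begin{assumption}[Sub-Gaussian gradient noise]\label{ass:noise}
For some $\sigma>0$, the error
$\be(\bx;\xi)=\nabla f(\bx)-\nabla f(\bx;\xi)$ obeys
$\EE_\xi\exp(\lambda\norm{\be(\bx;\xi)}^2)\le\exp(\lambda\sigma^2)$ for all
$\bx$ and all $0<\lambda<\sigma^{-2}$.
\end{assumption}

An \emph{instance} is a problem of the form \eqref{eq:problem} that satisfies
Assumptions~\ref{ass:f}--\ref{ass:noise}, together with a starting point.
The samples need not be convex, and no gradient is assumed to be bounded.

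\section{Main Results}\label{sec:main}

Set $\sa:=\sigma+L\alpha d$, and let
\[
H:=\log(e\kappa)\ \text{ for the standard schedule},
\qquad H:=1\ \text{ for the tapered schedule}.
\]
For $\ell\ge1$ and $0\le k\le T$, define
\[
\rho_k(\ell):=\frac{T_0+\ell}{T_k+\ell},
\qquad
R_k(\ell):=\mathbf 1_{\{\ell>8d\}}
\Bigl(\log\frac\ell d+\frac\ell\kappa\Bigr)
\min\Bigl\{1,\frac{\kappa\ell}{T_k}\Bigr\}^4,
\]
and
\begin{equation}\label{eq:B}
\cB_k(\ell):=\rho_k(\ell)^4\Delta_0
+\frac{\sa^2}{\mu}\left[\frac{dH+\ell}{T_k}
+\frac{\kappa d\ell^2}{T_k^2}+R_k(\ell)\right]+L\alpha^2d .
\end{equation}

\begin{theorem}[Last-iterate upper bound]\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:noise} hold, and let $d\ge1$, $T\ge1$,
$\alpha>0$, and $\delta\in(0,1)$ be arbitrary.
\begin{enumerate}[(a)]
\item For either schedule, with probability at least $1-\delta$,
\[
f(\bx_T)-f(\bx^*)\le C\,\cB_T\bigl(\log(3/\delta)\bigr).
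\]
\item For the standard schedule, with probability at least $1-\delta$,
simultaneously for $k=0,\dots,T$,
\[
f(\bx_k)-f(\bx^*)\le C\,\cB_k(\ell_k),
\qquad
\ell_k:=\log\frac6\delta+2\log\Bigl(1+2\kappa\log\frac{T_k}{T_0}\Bigr).
\]
\end{enumerate}
\end{theorem}

The first term in the bracket of Eq.~\eqref{eq:B} dominates once $N$ exceeds a
threshold that does not grow with the dimension.

\begin{corollary}[Simplified rate]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $\ell=\log(3/\delta)$ and
$\alpha\le\sigma\min\{(Ld)^{-1},(L\mu N)^{-1/2}\}$. Suppose that
$N\ge\kappa\ell^2$ and, in case $\ell>8d$, that $N\ge(\kappa\ell)^{4/3}$. Then,
with probability at least $1-\delta$,
\[
f(\bx_T)-f(\bx^*)\le
C\left[\Bigl(\frac{T_0+\ell}{N}\Bigr)^4\Delta_0+\frac{\sigma^2(dH+\ell)}{\mu N}\right].
\]
\end{corollary}

\begin{corollary}[Oracle complexity at every accuracy]\label{cor:complexity}
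Let $\ell$ and $\alpha$ be as in Corollary~\ref{cor:rate}. For every
$\varepsilon>0$, we have $\PP(\Delta_T\le\varepsilon)\ge1-\delta$ whenever
\[
T+T_0\ge C\left[\frac{\sigma^2(dH+\ell)}{\mu\varepsilon}
+(d\kappa+\ell)\Bigl(\frac{\Delta_0}{\varepsilon}\Bigr)^{1/4}
+\kappa\ell^2+(\kappa\ell)^{4/3}\right].
\]
\end{corollary}

\begin{proof}[Proof of Corollaries~\ref{cor:rate} and~\ref{cor:complexity}]
The choice of $\alpha$ gives $\sa\le2\sigma$ and
$L\alpha^2d\le\sigma^2d/(\mu N)$. Also $\kappa d\ell^2/N^2\le d/N$. If
$\ell>8d$, then $R_T(\ell)\le2\ell(\kappa\ell/N)^4\le2\ell/N$. Substituting in
Theorem~\ref{thm:main}(a) proves the first corollary, and solving for $N$
proves the second.
\end{proof}

For the lower bounds, a \emph{two-point algorithm} is any randomized procedure
that, in each of $T$ rounds, picks two points using its past observations and
sees the values of one fresh sample $f(\cdot;\xi_t)$ at both. It then outputs
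an arbitrary point $\hat\bx$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are universal constants $c,\kappa_0>0$ for which the following statements
hold for all $0<\mu\le L$.
\begin{enumerate}[(a)]
\item Let $d,T\ge1$, $\sigma>0$, and $0<\delta\le1/8$. For every two-point
algorithm there is an instance on which
\[
\PP\left(f(\hat\bx)-f(\bx^*)\ge c\,\frac{\sigma^2(d+\log(1/\delta))}{\mu T}\right)\ge\delta .
\]
\item Let $\kappa\ge\kappa_0$, and let $\sigma,\alpha>0$ depend on $d$ in any
way such that $L\alpha d/\sigma\to0$. For all large $d$ there is an instance
with $\Delta_0\le\sigma^2/L$ such that the standard schedule with
$T=\lceil T_0\rceil$ satisfies
\[
\PP\left(\Delta_T\ge c\,\frac{\sigma^2d\log\kappa}{\mu N}\right)\longrightarrow1
\qquad(d\to\infty).
\]
\item Let $d,T\ge1$, $\sigma,\alpha>0$, and $e^{-8d}\le\delta\le1/8$. There is
an instance with $\Delta_0=0$ on which the standard schedule satisfies
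\[
\PP\left(\Delta_T\ge c\,\frac{\sigma^2\kappa d\log^2(1/\delta)}{\mu N^2}\right)\ge\delta .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the earlier theorem]
Take the standard schedule and $\alpha=(dN)^{-1/2}$. Then
$\sa^2\le2\sigma^2+2L^2d/N$ and $L\alpha^2d=L/N$. If
$d\ge16\log(6T/\delta)$, the inequality $\kappa\log(T_k/T_0)\le k/(32d)$ gives
$\ell_k\le d$. Thus $R_k(\ell_k)=0$ and $\kappa\ell_k\le T_k$. Since
$\ell_k+\log(e\kappa)\le C\Gamma$, Theorem~\ref{thm:main}(b) implies the cruder
estimate
\[
\Delta_k\le C\left[\Bigl(\frac{T_0}{T_k}\Bigr)^4\Delta_0
+\Bigl(\frac{\sigma^2}{\mu}+L\Bigr)\frac{d\,\Gamma}{T_k}\right]
\qquad(0\le k\le T).
\]
This already contains the original theorem of \citet{ye2026a}, with a noise term
smaller by the factor $\kappa\log N$ at every $k$. The same radius is admissible
in Theorem~\ref{thm:lower}(b) when $\sigma\to\infty$, because there
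$L\alpha d\le\sqrt{L\mu}/8$.
\end{remark}

\begin{remark}[Scope of the sharpness claims]
When $\log(3/\delta)\le8d$, the bracket in Eq.~\eqref{eq:B} consists of three
terms, and Theorem~\ref{thm:lower} shows that each is needed for the standard
schedule. Parts (a) and (c) hold at every horizon. Part (b) concerns large $d$
and $T=\lceil T_0\rceil$, so it leaves open whether $\log\kappa$ persists as
$T\to\infty$ on a fixed instance. We do not claim that $R_k$, the
initialization term, or the smoothing terms are optimal.
\end{remark}

\section{Convergence Analysis of Zeroth-Order SGD}\label{sec:upper}

We first rewrite Algorithm~\ref{alg:zo} as unbiased SGD on a smoothed objective.
Let $\bw$ be uniform on the unit ball and independent of
$\bu\sim\cN(0,\bm I_d)$, and define
\[
F(\bx):=\EE f(\bx+\alpha\norm{\bu}\bw),\qquad W:=F-\min F .
\]
As an average of translates of $f$, the function $F$ is $\mu$-strongly convex
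and $L$-smooth. The translation has mean zero and second moment at most
$\alpha^2d$. Therefore
\begin{equation}\label{eq:smooth}
0\le F-f\le\tfrac12L\alpha^2d,
\qquad \norm{\nabla F-\nabla f}\le L\alpha\sqrt d,
\qquad |W(\bx_t)-\Delta_t|\le\tfrac12L\alpha^2d .
\end{equation}

\begin{lemma}[Form of the update]\label{lem:estimator}
Fix $\bx$, and put $\bv=\bu/\norm{\bu}$ and $\bG=d\,\bg(\bx;\xi)/\norm{\bu}^2$.
Then $\EE\bG=\nabla W(\bx)$ and
\[
\bG=\sqrt d\,\bigl(\sqrt d\,\bv^\top\nabla W(\bx)+\omega\bigr)\bv,
\]
where the scalar $\omega$ satisfies $\EE\omega^2\le9\sa^2$,
$\norm{\omega}_8\le C\sa$, and
\begin{equation}\label{eq:omega}
\EE e^{|\omega|/(6\sa)}\le3,
\qquad
\EE e^{\lambda\omega^2}\le e^{18\lambda\sa^2}
\quad\text{for }0\le\lambda\le\frac1{18d\sa^2}.
\end{equation}
\end{lemma}

In this notation the update is $\bx_{t+1}=\bx_t-\gamma_t\bG_t$, and the lemma
applies conditionally on $\cF_t$. We never assume that $\omega$ and $\bv$ are
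independent.

\subsection{Moreau-Envelope Inequalities}

For $\tau>0$ let
\[
W_\tau(\bx):=\min_{\bz}\Bigl\{W(\bz)+\frac{\norm{\bx-\bz}^2}{2\tau}\Bigr\},
\]
and set $W_0:=W$. For $\tau\ge0$ put $L_\tau:=L/(1+\tau L)$.

\begin{lemma}\label{lem:envelope}
For $\tau\ge0$, the function $W_\tau$ is nonnegative and $L_\tau$-smooth. Fix
$\bx$ and write $\Phi=W_\tau(\bx)$, $\bp=\nabla W_\tau(\bx)$,
$\bh=\nabla W(\bx)$, and $D=\dotprod{\bp,\bh}$. Then
\begin{enumerate}[(a)]
\item $\norm{\bp}^2\le2L_\tau\Phi$ and $\max\{\norm{\bp}^2,2\mu\Phi\}\le D\le\norm{\bp}\norm{\bh}\le2L\Phi$;
\item $L_\tau\norm{\bh}^2\le LD$ and $\norm{\bp}^2\norm{\bh}^2\le2L\Phi D$;
\item $\Phi-\frac s2\norm{\bp}^2\le W_{\tau+s}(\bx)\le\Phi$ for every $s>0$;
\item $W(\bx)\le(1+\tau L)\Phi$.
\end{enumerate}
\end{lemma}

The quantity $D$ is the rate at which a gradient step decreases the envelope.
Part (b) bounds both effects of the direction noise by this rate, uniformly in
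$\tau$.

\subsection{One-Step Moment Bound}

The next lemma is the main estimate of the paper.

\begin{lemma}\label{lem:step}
There is a universal $\epsilon_0\in(0,1)$ with the following property. Let
$\ell\ge1$, $q=1+\epsilon_0\ell$, and $\tau\ge0$, and let $\gamma,b>0$ satisfy
\begin{equation}\label{eq:conditions}
\gamma dL\le\frac18,\qquad\gamma\ell L\le1,\qquad
b\ge\gamma\ell\sa^2(1+\gamma\ell dL).
\end{equation}
Then, for every $\bx$, with $\bG$ as in Lemma~\ref{lem:estimator},
\[
\bigl\|W_\tau(\bx-\gamma\bG)+b\bigr\|_q
\le(1-\mu\gamma)W_{\tau+\gamma/2}(\bx)+b+10\,d\sa^2\gamma^2L_\tau .
\]
\end{lemma}

The last term accumulates over the iterations but does not involve $\ell$. The
shift $b$ involves $\ell$ but is paid only once. This is why dimension and
confidence enter the leading term additively.

\subsection{The Initial Phase}

The condition $\gamma_t\ell L\le1$ holds from the time
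\[
n_\ell:=\min\{t\in\mathbb Z_{\ge0}:T_t\ge4\kappa\ell\}
\]
onward. If $\ell\le8d$, then $n_\ell=0$. Otherwise $T_{n_\ell}\le5\kappa\ell$,
and a pathwise argument covers the earlier iterations.

\begin{lemma}\label{lem:initial}
Let $\ell\ge1$, and fix integers $0\le m\le n\le\min\{n_\ell,T\}$. With
probability at least $1-2e^{-\ell}$,
\[
\max_{m\le k\le n}W(\bx_k)\le\widehat W_m
:=C\rho_m(\ell)^4W(\bx_0)
+C\,\mathbf 1_{\{\ell>8d\}}\frac{\sa^2}{\mu}\Bigl(\log\frac\ell d+\frac\ell\kappa\Bigr).
\]
\end{lemma}

\subsection{Supermartingale Proof of Theorem~\ref{thm:main}}

Fix a terminal index $1\le K\le T$, with $K=T$ if the schedule is tapered. For
$0\le t\le K$ define
\[
P_t:=\prod_{s=t}^{K-1}(1-\mu\gamma_s),\qquad
\tau_t:=\frac12\sum_{s=t}^{K-1}\gamma_s,
\]
and let $I_K:=\{0\le k\le K:T_K\le(1+1/\kappa)T_k\}$.

\begin{lemma}[Deterministic bounds on the weights]\label{lem:weights}
We have $P_t\le e^4(T_t/T_K)^4$ and, for $\ell\ge1$,
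\[
b_*:=\max_{0\le t<K}P_{t+1}\gamma_t\ell\sa^2(1+\gamma_t\ell dL)
\le\frac{C\sa^2}{\mu}\Bigl(\frac{\ell}{T_K}+\frac{\kappa d\ell^2}{T_K^2}\Bigr),
\qquad
\sum_{t=0}^{K-1}P_{t+1}\gamma_t^2L_{\tau_{t+1}}\le\frac{CH}{\mu T_K}.
\]
Moreover, $\tau_k\le2/L$ and $P_k\ge e^{-8}$ for every $k\in I_K$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We show that, for every $\ell\ge1$,
\begin{equation}\label{eq:window}
\PP\Bigl(\max_{k\in I_K}\Delta_k>C\cB_K(\ell)\Bigr)\le3e^{-\ell}.
\end{equation}
Put $n=\min\{n_\ell,K\}$, $m=\min\{n_\ell,\min I_K\}$, and $q=1+\epsilon_0\ell$.

\paragraph{The supermartingale.}
For $n\le t\le K$ let
\[
Y_t:=P_tW_{\tau_t}(\bx_t)+b_*+10d\sa^2\sum_{s=t}^{K-1}P_{s+1}\gamma_s^2L_{\tau_{s+1}}>0 .
\]
Let $n\le t<K$, so that $t\ge n_\ell$. We can write
$Y_{t+1}=P_{t+1}(W_{\tau_{t+1}}(\bx_{t+1})+b)$ with a deterministic
$b\ge b_*/P_{t+1}$. Hence Eq.~\eqref{eq:conditions} holds with $\gamma=\gamma_t$.
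Since $\tau_t=\tau_{t+1}+\gamma_t/2$ and $P_t=(1-\mu\gamma_t)P_{t+1}$,
Lemma~\ref{lem:step} gives
\[
\EE[Y_{t+1}^q\mid\cF_t]\le Y_t^q .
\]
Apply Ville's inequality to $(Y_t/Y_n)^q$. Outside an event of probability at
most $e^{-q/\epsilon_0}\le e^{-\ell}$,
\begin{equation}\label{eq:ville}
\max_{n\le t\le K}Y_t\le e^{1/\epsilon_0}Y_n .
\end{equation}

\paragraph{Return to the objective.}
Work on the intersection of \eqref{eq:ville} with the event of
Lemma~\ref{lem:initial}. For $k\in I_K$ with $k\ge n$,
Lemmas~\ref{lem:envelope}(d) and~\ref{lem:weights} yield
\[
W(\bx_k)\le3e^8Y_k\le CY_n\le CP_n\widehat W_m+CU,
\qquad
U:=\frac{\sa^2}{\mu}\Bigl(\frac{dH+\ell}{T_K}+\frac{\kappa d\ell^2}{T_K^2}\Bigr).
\]
For $k\in I_K$ with $k\le n$, we have $W(\bx_k)\le\widehat W_m$ directly. If
$m=\min I_K$, then $T_m/T_K\ge1/2$. Otherwise $m=n<\min I_K$, so only the first
case occurs, and $P_n\le e^4(T_m/T_K)^4$. Either way,
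\[
\max_{k\in I_K}W(\bx_k)\le C(T_m/T_K)^4\,\widehat W_m+CU .
\]
Because $x\mapsto x/(x+\ell)$ is increasing,
$\rho_m(\ell)T_m/T_K\le\rho_K(\ell)\le1$. When $\ell>8d$ we also have
$T_m/T_K\le\min\{1,5\kappa\ell/T_K\}$. Consequently,
\[
\max_{k\in I_K}W(\bx_k)\le C\Bigl[\rho_K(\ell)^4W(\bx_0)+\frac{\sa^2}{\mu}R_K(\ell)+U\Bigr].
\]
Eq.~\eqref{eq:smooth} now gives \eqref{eq:window}. Part (a) is the case $K=T$
and $\ell=\log(3/\delta)$.

\paragraph{Uniformity in time.}
The claim for $k=0$ is trivial. For $1\le k\le T$ let
\[
j(k):=1+\Bigl\lfloor\frac{\log(T_k/T_0)}{\log(1+1/\kappa)}\Bigr\rfloor
\le1+2\kappa\log\frac{T_k}{T_0}.
\]
For each value $j$ that occurs, let $K_j$ be the largest $k\le T$ with $j(k)=j$.
Every $k$ with $j(k)=j$ belongs to $I_{K_j}$. Apply \eqref{eq:window} with
$K=K_j$ and $\ell=\log(6j^2/\delta)$. The failure probabilities sum to at most
$\sum_j\delta/(2j^2)<\delta$. Finally, $\cB_K(\ell)$ is nonincreasing in $K$ and
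nondecreasing in $\ell$, and $\log(6j(k)^2/\delta)\le\ell_k$. This proves (b).
\end{proof}

\section{Analysis of the Lower Bounds}\label{sec:lower}

\subsection{Two Quadratic Instances}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(a)}]
For $\bm m\in\RR^d$ take
\[
f(\bx;\xi)=\frac\mu2\norm{\bx}^2-\dotprod{\xi,\bx},
\qquad\xi\sim\cN(\bm m,s^2\bm I_d),\qquad s^2=\frac{\sigma^2}{4d}.
\]
Assumptions~\ref{ass:f} and~\ref{ass:sample} are immediate.
Assumption~\ref{ass:noise} holds because
$(1-2\lambda s^2)^{-d/2}\le e^{2\lambda ds^2}$ for $\lambda<\sigma^{-2}$. The
error of the output is $\norm{\mu\hat\bx-\bm m}^2/(2\mu)$.

Draw $\bm m\sim\cN(0,(ds^2/T)\bm I_d)$ and condition on the internal randomness
of the algorithm. Round $t$ reveals exactly $\bm Q_t\xi_t$, where $\bm Q_t$ is
the orthogonal projector onto the span of the two query points. This projector
is determined by earlier observations, so the likelihood of $\bm m$ is
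proportional to $\exp(-\sum_t\norm{\bm Q_t(\xi_t-\bm m)}^2/(2s^2))$. The
posterior is therefore Gaussian with precision matrix
\[
s^{-2}\Bigl(\frac Td\bm I_d+\sum_{t=0}^{T-1}\bm Q_t\Bigr).
\]
Its trace is at most $3T/s^2$. Hence at least $\lceil d/2\rceil$ of its
eigenvalues are at most $6T/(ds^2)=24T/\sigma^2$. By Anderson's inequality
(Lemma~\ref{lem:classical}), given the observations,
$\norm{\mu\hat\bx-\bm m}^2$ stochastically dominates
$\frac{\sigma^2}{24T}\chi^2_{\lceil d/2\rceil}$. By Lemma~\ref{lem:anti}, this
chi-squared variable is at least $\max\{d/16,\frac14\log(1/\delta)\}$ with
probability at least $\delta$. The claimed bound thus holds on average over
$\bm m$, and hence for some $\bm m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(c)}]
Take $f(\bx;\xi)=\frac L2\norm{\bx}^2+\frac\sigma2\xi\,\ba^\top\bx$ and
$\bx_0=0$, where $\norm{\ba}=1$ and $\xi\sim\cN(0,1)$. The assumptions are
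verified as above. Central differences are exact for quadratics. Writing
$\gamma,\bv,\xi$ for the quantities of the last step, we get
\[
\bx_T=(\bm I_d-\gamma dL\,\bv\bv^\top)\bx_{T-1}-\tfrac12\gamma d\sigma\xi\,(\ba^\top\bv)\,\bv .
\]
Condition on $\bx_{T-1}$, $\bv$, and $|\xi|$. For at least one of the two
equally likely signs of $\xi$, the norm of $\bx_T$ is at least that of the
second summand. In that case
\[
\Delta_T\ge\tfrac18L\gamma^2d\sigma^2\cdot\xi^2\cdot d(\ba^\top\bv)^2 .
\]
Let $\lambda=\frac12\log\frac1{2\delta}$. Then $\frac12\le\lambda\le4d$ and
$\lambda\ge\frac13\log\frac1\delta$. By Lemma~\ref{lem:anti} and independence,
$\Delta_T\ge cL\gamma^2d\sigma^2\lambda^2$ with probability at least
$\frac12e^{-2\lambda}=\delta$. It remains to note that $\gamma\ge4/(\mu N)$.
\end{proof}

\subsection{An Instance That Forces the Logarithm}

Random directions spread the oracle noise almost evenly over $\RR^d$, so the
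noise cannot be aimed at chosen coordinates. In high dimension, however, it
creates a deterministic outward drift in the norm $r$ of a large block of
coordinates. We switch the noise on and off so that $r$ oscillates between two
values. The objective is built to rise by at least $8$ during each expansion
and to fall by at most $3$ during each contraction.

Fix an even $n\ge2$, and put $\theta=25^{-n}$ and $M=11/\theta$. Let
$\bo_1,\dots,\bo_n$ be the standard basis of $\RR^n$. For $1\le i\le n$ define
\[
\lambda_i=25^{-2i},\qquad
\ba_i=21\sum_{k<i}25^k\bo_k-25^i\bo_i,\qquad
\beta_i=\begin{cases}10/\theta,&i\text{ odd},\\ \theta/\lambda_i,&i\text{ even}.\end{cases}
\]
For $0\le i\le n$ let
$\bZ_i=(-\sum_{k\le i}\lambda_k\ba_k,\;r_i)\in\RR^n\times\RR$, where
$r_i=\theta$ for even $i$ and $r_i=2\theta$ for odd $i$.

\begin{lemma}[A convex staircase]\label{lem:stair}
We have $\norm{\bZ_i}\le1$ for all $i$. There is a convex, $M$-Lipschitz
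function $\varphi\ge0$ on $\RR^n\times\RR$, even in its last argument, with the
following properties: $\varphi(\bZ_0)=0$, $\varphi(\bZ_n)\ge5n/2$, and
$(\ba_i,\beta_i)$ is a subgradient of $\varphi$ at every point of the segment
$[\bZ_{i-1},\bZ_i]$.
\end{lemma}

Split $\bx=(z,\by,\bw)\in\RR\times\RR^n\times\RR^{d-n-1}$. Let $\varphi_\tau$ be
the Moreau envelope of $\varphi$ with parameter $\tau>0$, and let $\psi$ have a
bounded Lipschitz derivative. Consider
\begin{equation}\label{eq:hard}
f(\bx)=\varphi_\tau(\by,\norm{\bw})+\frac\mu2\norm{\bx}^2,
\qquad f(\bx;\xi)=f(\bx)+\xi\,\psi(z),
\end{equation}
with $\xi$ uniform on $\{-1,1\}$. Start from $z=1$, $\by=0$, and
$\norm{\bw}=\theta$. The coordinate $z$ serves as a clock that sets the noise
level. Put
\[
s_*:=\frac{4\log2}{\mu}\le\frac3\mu,\qquad
\bar\gamma(s):=\frac{e^{-\mu s/4}}{8L}\in\Bigl[\frac1{16L},\frac1{8L}\Bigr]
\quad(0\le s\le s_*).
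\]
The following scaling limit is in the spirit of \citet{benarous2022}. We prove
it directly.

\begin{lemma}[High-dimensional limit]\label{lem:limit}
Let $n,\mu,L,\sigma,\tau,\psi$ be independent of $d$, suppose that
\eqref{eq:hard} is an instance, and let $\alpha d\to0$. Consider the equation
for $\bZ(s)=(\by(s),r(s))$ given by $\bZ(0)=\bZ_0$ and
\begin{equation}\label{eq:ode}
\dot\bZ=-\nabla\varphi_\tau(\bZ)-\mu\bZ+\Bigl(0,\frac{\Theta}{r}\Bigr),
\qquad
\Theta=\frac{\bar\gamma(s)}2\Bigl(\psi'(z)^2+\mu^2z^2+\norm{\nabla\varphi_\tau(\bZ)+\mu\bZ}^2\Bigr),
\end{equation}
where $z=e^{-\mu s}$. If it has a solution on $[0,s_*]$ with $r>0$, then the
standard schedule with $T=\lceil T_0\rceil$ satisfies
$(\by_T,\norm{\bw_T})\to\bZ(s_*)$ in probability as $d\to\infty$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(b)}]
Replacing $f(\bx;\xi)$ by $af(\bx/a';\xi)$ and $\alpha$ by $a'\alpha$, with
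$a,a'>0$ and the parameters rescaled accordingly, multiplies the trajectory by
$a'$. It preserves $\kappa$, $L\alpha d/\sigma$, and $L\Delta_t/\sigma^2$. We may
therefore assign any convenient values to $\mu$ and $\sigma$. Choose
\[
\mu=\frac1{10M^2},\qquad\tau=\frac{\mu^2}{M^2},\qquad L=\kappa\mu,\qquad\sigma^2=800L,
\]
where $n$ is the largest even integer for which $\kappa\ge C_1\mu^{-6}$. Here
$C_1\ge1$ is a large universal constant. Since $1/\mu=1210\cdot625^n$, a large
enough $\kappa_0$ ensures $n\ge\max\{2,c\log\kappa\}$. We have
$L\ge C_1\mu^{-5}$, and after this normalization $\alpha d\to0$.

\paragraph{The target path.}
Let $\bar\bZ(s)=(\bar\by(s),\bar r(s))$ rest at $\bZ_0$ until time
$s_*-\sum_i\lambda_i$. Afterward, it traverses each segment $[\bZ_{i-1},\bZ_i]$
at constant speed in time $\lambda_i$. Let $\bar\bh(s)=(\bar\ba,\bar\beta)$ be
$0$ during the rest and $(\ba_i,\beta_i)$ on the $i$th segment. By
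Lemma~\ref{lem:stair}, $\bar\bh(s)\in\partial\varphi(\bar\bZ(s))$. Define
$\bar\Theta:=\bar r(\dot{\bar r}+\bar\beta+\mu\bar r)$. Except at finitely many
times,
\begin{equation}\label{eq:target}
\dot{\bar\bZ}=-\bar\bh-\mu\bar\bZ+\Bigl(\mu\bar\by,\frac{\bar\Theta}{\bar r}\Bigr).
\end{equation}
During the rest and on even segments, $\bar\Theta=\mu\bar r^2$. On odd segments,
$\bar\Theta=\bar r(\theta/\lambda_i+10/\theta+\mu\bar r)$. Since
$\theta^2\le\lambda_i$, we have $0\le\bar\Theta\le25$. The function
$\bar\Theta^{1/2}$ is constant during the rest and monotone on each segment, so
its total variation is at most $10n$.

\paragraph{The noise profile.}
Extend $\bar\Theta$ to negative times by its initial value. Let $\chi(s)$ be the
average of $\bar\Theta^{1/2}$ over $[s-\mu/(100n),s]$. Then $0\le\chi\le5$, the
function $\chi$ is $(500n/\mu)$-Lipschitz, and
\begin{equation}\label{eq:chi}
\int_0^{s_*}|\chi^2-\bar\Theta|\,ds\le10\int_0^{s_*}|\chi-\bar\Theta^{1/2}|\,ds
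\le10\cdot\frac{\mu}{100n}\cdot10n=\mu .
\end{equation}
Define $\psi'$ on $[1/16,1]$ by
$\psi'(e^{-\mu s})=\chi(s)\sqrt{2/\bar\gamma(s)}$, extend it continuously by
constants, and set $\psi(0)=0$. Then $\psi'^2\le800L=\sigma^2$, which gives
Assumption~\ref{ass:noise}. The Lipschitz constant of $\psi'$ is at most
$Cn\sqrt L/\mu^2$. As $n^2\le1/\mu$, this is at most $L/2$ for large $C_1$.

Being convex and even in $r$, the function $\varphi(\by,r)$ is nondecreasing in
$|r|$. Hence $(\by,\bw)\mapsto\varphi(\by,\norm{\bw})$ is convex. Minimizing
first over the direction of $\bw$ shows that its Moreau envelope is
$\varphi_\tau(\by,\norm{\bw})$. Thus $f$ is $\mu$-strongly convex and smooth
with constant $1/\tau+\mu\le L/2$, and \eqref{eq:hard} is an instance. Moreover,
$\min f=f(0)=0$ and $\Delta_0=\mu(1+\theta^2)/2\le\sigma^2/L$.

\paragraph{The limit follows the target path.}
Let $\bZ$ be the local solution of \eqref{eq:ode}, and put $\bm E=\bZ-\bar\bZ$.
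Consider times up to the first at which $\norm{\bm E}=\theta/2$. On this
interval $r\ge\theta/2$, and
$0\le\Theta-\chi^2\le2\bar\gamma M^2\le M^2/(4L)$. Together with \eqref{eq:chi}
and $L\ge M^2/\mu^2$, this gives $\int|\Theta-\bar\Theta|\,ds\le2\mu$.

Because $\varphi$ is $M$-Lipschitz, $0\le\varphi-\varphi_\tau\le\tau M^2/2=\mu^2/2$.
The subgradient inequalities for $\varphi_\tau$ and $\varphi$ then give
\[
\dotprod{\bm E,\nabla\varphi_\tau(\bZ)-\bar\bh}
\ge[\varphi_\tau(\bZ)-\varphi_\tau(\bar\bZ)]-[\varphi(\bZ)-\varphi(\bar\bZ)]\ge-\mu^2/2 .
\]
Since $|r-\bar r|\le r$ and $\bar\Theta\ge0$,
\[
(r-\bar r)\Bigl(\frac\Theta r-\frac{\bar\Theta}{\bar r}\Bigr)
=\frac{r-\bar r}{r}(\Theta-\bar\Theta)-\bar\Theta\,\frac{(r-\bar r)^2}{r\bar r}
\le|\Theta-\bar\Theta| .
\]
Subtracting \eqref{eq:target} from \eqref{eq:ode}, we obtain
\[
\frac{d}{ds}\frac{\norm{\bm E}^2}2\le\frac{\mu^2}2+\mu\norm{\bar\by}+|\Theta-\bar\Theta| .
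\]
The vector $\bar\by$ has norm at most $1$ and vanishes outside an interval of
length $\sum_i\lambda_i\le1$. Integration gives
$\norm{\bm E}^2\le3\mu+2\mu+4\mu<M^{-2}=(\theta/11)^2$. So $\norm{\bm E}$ never
reaches $\theta/2$. The solution therefore exists on $[0,s_*]$ with $r>0$, and
\[
\varphi_\tau(\bZ(s_*))\ge\varphi(\bZ_n)-M\norm{\bm E(s_*)}-\mu^2/2\ge5n/2-2>n .
\]

\paragraph{Conclusion of the proof.}
By Lemma~\ref{lem:limit}, $\Delta_T\ge\varphi_\tau(\by_T,\norm{\bw_T})\ge n$
with probability tending to one. The claim follows from $n\ge c\log\kappa$ and
$\sigma^2d/(\mu N)\le800Ld/(2\mu T_0)=12.5$.
\end{proof}

\section{Conclusion}

At confidence $1-\delta$, the last iterate of two-point Gaussian SGD has leading
noise term at most a constant times
$\sigma^2(d\log(e\kappa)+\log(1/\delta))/(\mu T)$, with no relation required
among $d$, $T$, and $\delta$. The logarithm of the condition number is a real
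cost of the standard schedule. A linear taper removes it and reaches the minimax
rate without averaging, clipping, or knowledge of $\delta$. The exact size of
the remainder when $\log(1/\delta)$ is much larger than $d$ remains open.

\appendix

\section{Useful Lemmas}

\begin{lemma}[Classical facts]\label{lem:classical}
\leavevmode
\begin{enumerate}[(a)]
\item (Ville) A nonnegative supermartingale started at $1$ ever reaches a level
$y>0$ with probability at most $1/y$.
\item \citep{anderson1955} If $\bm\zeta$ is a centered Gaussian vector and $\ba$
is fixed, then $\norm{\bm\zeta+\ba}$ stochastically dominates $\norm{\bm\zeta}$.
\item \citep{flaxman2005} Let $\bv$ and $\bw$ be uniform on the unit sphere and
the unit ball. For $f\in C^1(\RR^d)$ and $s>0$,
$\frac ds\EE[f(\bx+s\bv)\bv]=\EE\nabla f(\bx+s\bw)$.
\item \citep[Chapters 5 and 6]{beck2017} Let $\phi$ be a finite convex function.
Its Moreau envelope with parameter $\tau>0$ is convex and $(1/\tau)$-smooth, with
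gradient $(\bx-\bz)/\tau$, where $\bz$ is the minimizer in its definition. If
$\phi$ is $L$-smooth, then $\nabla\phi$ is cocoercive:
$\norm{\nabla\phi(\bx)-\nabla\phi(\by)}^2\le L\dotprod{\nabla\phi(\bx)-\nabla\phi(\by),\bx-\by}$.
\end{enumerate}
\end{lemma}

In the next two lemmas, $A=\sqrt d\,\bv^\top\ba$, where $\ba$ is a fixed unit
vector and $\bv$ is uniform on the unit sphere of $\RR^d$, $d\ge1$.

\begin{lemma}[Spherical projections]\label{lem:sphere}
We have $A^2\le d$, $\EE A^2=1$, and $\EE A^{2j}\le\min\{(2j-1)!!,\,d^{j-1}\}$
for integers $j\ge1$. In particular, $\EE A^4\le3$ and $\EE e^{A^2/4}\le\sqrt2$.
\end{lemma}

\begin{proof}
The first two claims are immediate, and they imply $\EE A^{2j}\le d^{j-1}$.
Write $\bv=\bu/\norm{\bu}$. The standard normal variable $\bu^\top\ba$ is the
product of the independent factors $A$ and $\norm{\bu}/\sqrt d$. By Jensen's
inequality, every even moment of the second factor is at least $1$. Hence the
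even moments of $A$ are at most the Gaussian ones.
\end{proof}

\begin{lemma}[Lower bounds on tails]\label{lem:anti}
For integers $k\ge1$ and $\lambda\ge1/2$, we have $\PP(\chi_k^2\ge k/8)\ge1/4$
and $\PP(\chi_k^2\ge\lambda/4)\ge e^{-\lambda}$. If also $\lambda\le4d$, then
$\PP(A^2\ge\lambda/132)\ge e^{-\lambda}$.
\end{lemma}

\begin{proof}
The first bound follows from the Paley--Zygmund inequality and
$\EE(\chi_k^2)^2\le3k^2$. For $X\sim\cN(0,1)$ and $x\ge0$, a change of variables
and Jensen's inequality give
\[
\PP(|X|\ge x)=e^{-x^2/2}\,\EE e^{-x|X|}\ge e^{-x^2/2-x}.
\]
Taking $x=\sqrt\lambda/2$ proves the second bound. Finally, $A^2$ has the law of
$dX^2/(X^2+S)$ with an independent $S\sim\chi^2_{d-1}$, where $S=0$ if $d=1$.
The event $\{X^2\ge\lambda/16,\ S\le8d\}$ has probability at least
$\frac78e^{-\lambda/32-\sqrt\lambda/4}\ge e^{-\lambda}$. On this event the ratio
is at least $d\lambda/(\lambda+128d)\ge\lambda/132$.
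\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Proofs for the Estimator and the Envelope}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
Put $s=\alpha\norm{\bu}$. The variables $s$, $\bv$, and $\xi$ are independent,
and
\begin{equation}\label{eq:Gform}
\bG=d\,\frac{f(\bx+s\bv;\xi)-f(\bx-s\bv;\xi)}{2s}\,\bv
=d\bigl(\bv^\top\nabla f(\bx;\xi)+\beta\bigr)\bv,
\qquad|\beta|\le\frac{Ls}2,
\end{equation}
by smoothness of the sample. In particular, $\bG$ is integrable. Averaging over
$\xi$ and using the symmetry of $\bv$ gives
$\EE[\bG\mid s]=\frac ds\EE[f(\bx+s\bv)\bv\mid s]$.
Lemma~\ref{lem:classical}(c) then yields $\EE\bG=\nabla F(\bx)=\nabla W(\bx)$.

By Eqs.~\eqref{eq:Gform} and~\eqref{eq:smooth}, the stated representation holds
with
\[
|\omega|\le\sqrt d\,|\bv^\top\be|+L\alpha d\Bigl(1+\frac{\norm{\bu}}{2\sqrt d}\Bigr),
\qquad\be=\be(\bx;\xi).
\]
For an integer $j\ge1$ let $M_j=j!\min\{j!,d^{j-1}\}\ge j!$. Letting
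$\lambda\uparrow\sigma^{-2}$ in Assumption~\ref{ass:noise} gives
$\EE\norm{\be}^{2j}\le e\,j!\,\sigma^{2j}$. Condition on $\be$ and use
Lemma~\ref{lem:sphere} with $(2j-1)!!\le2^jj!$ to obtain
$\EE(\sqrt d\,\bv^\top\be)^{2j}\le(2e\sigma^2)^jM_j$. Jensen's inequality over
the coordinates gives $\EE(\norm{\bu}^2/d)^j\le(2j-1)!!\le2^jM_j$. Minkowski's
inequality therefore yields
\[
\EE\omega^{2j}\le(9\sa^2)^jM_j .
\]
The cases $j=1$ and $j=4$ are the two moment bounds. Since $M_j\le(2j)!$,
\[
\EE e^{|\omega|/(6\sa)}\le2\,\EE\cosh\frac{\omega}{6\sa}\le2\sum_{j\ge0}4^{-j}\le3 .
\]
Since $M_j\le j!\,d^{j-1}$, for $9\lambda\sa^2d\le1/2$ we have
\[
\EE e^{\lambda\omega^2}\le1+\sum_{j\ge1}(9\lambda\sa^2)^jd^{j-1}\le1+18\lambda\sa^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $\bz$ be the minimizer defining $W_\tau(\bx)$, with $\bz=\bx$ if $\tau=0$.
Then
\[
\bp=\nabla W(\bz),\qquad\bx=\bz+\tau\bp,\qquad\Phi=W(\bz)+\frac\tau2\norm{\bp}^2\ge0 .
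\]
For a second point $\bx'=\bz'+\tau\bp'$, cocoercivity of $\nabla W$ gives
$\dotprod{\bp-\bp',\bx-\bx'}\ge(1/L+\tau)\norm{\bp-\bp'}^2$. Hence $W_\tau$ is
$L_\tau$-smooth. We also use the standard bounds
$2\mu W(\bz)\le\norm{\bp}^2\le2LW(\bz)$.

(a) The upper bound on $\norm{\bp}^2$ gives
$\Phi\ge\frac12(1/L+\tau)\norm{\bp}^2$, which is the first claim. The lower
bound gives $2\mu\Phi\le(1+\tau\mu)\norm{\bp}^2$. Strong monotonicity of
$\nabla W$ between $\bx$ and $\bz$ gives $D\ge(1+\tau\mu)\norm{\bp}^2$; for
$\tau=0$ this is an equality. Smoothness gives
$\norm{\bh}\le(1+\tau L)\norm{\bp}$, so
\begin{equation}\label{eq:Dupper}
D\le\norm{\bp}\norm{\bh}\le(1+\tau L)\norm{\bp}^2\le2L\Phi .
\end{equation}

(b) Cocoercivity between $\bx$ and $\bz$ reads
$\norm{\bh-\bp}^2\le\tau L(D-\norm{\bp}^2)$. Expanding and using
\eqref{eq:Dupper},
\[
\norm{\bh}^2\le(2+\tau L)D-(1+\tau L)\norm{\bp}^2\le(1+\tau L)D .
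\]
This is the first claim. Multiplying by $\norm{\bp}^2\le2L_\tau\Phi$ gives the
second.

(c) The upper bound follows from the definition. For the lower bound, replace
$W$ by its tangent plane at $\bz$ in the definition of $W_{\tau+s}(\bx)$ and
minimize. This gives
\[
W_{\tau+s}(\bx)\ge W(\bz)+\dotprod{\bp,\bx-\bz}-\frac{\tau+s}2\norm{\bp}^2=\Phi-\frac s2\norm{\bp}^2 .
\]

(d) By smoothness and \eqref{eq:Dupper},
\[
W(\bx)\le W(\bz)+\tau\norm{\bp}^2+\frac{L\tau^2}2\norm{\bp}^2
=\Phi+\frac\tau2(1+\tau L)\norm{\bp}^2\le(1+\tau L)\Phi .\qedhere
\]
\end{proof}

\subsection{Proof of the One-Step Moment Bound}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Use the notation $\Phi,\bp,\bh,D$ of Lemma~\ref{lem:envelope}. Let
$A=\sqrt d\,\bv^\top\bp/\norm{\bp}$ and $B=\sqrt d\,\bv^\top\bh/\norm{\bh}$,
where a normalized zero vector is replaced by any fixed unit vector. Then
\[
\dotprod{\bp,\bG}=\norm{\bp}A\,(\norm{\bh}B+\omega),
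\qquad\norm{\bG}^2=d(\norm{\bh}B+\omega)^2 .
\]
Set
\[
S:=\Phi+b,\qquad\nu:=d\sa^2\gamma^2L_\tau,\qquad
X:=\frac{W_\tau(\bx-\gamma\bG)-\Phi}{S}>-1 .
\]
Smoothness of $W_\tau$ gives
\begin{equation}\label{eq:taylorX}
\bigl|SX+\gamma\dotprod{\bp,\bG}\bigr|\le L_\tau\gamma^2d\,(\norm{\bh}^2B^2+\omega^2).
\end{equation}

\paragraph{Mean.}
Take expectations in \eqref{eq:taylorX}. Lemmas~\ref{lem:estimator}
and~\ref{lem:envelope}(b) yield
\begin{equation}\label{eq:mean}
S\,\EE X\le-\gamma D+\gamma^2dLD+9\nu\le-\tfrac78\gamma D+9\nu .
\end{equation}

\paragraph{Fourth moment.}
The variables $A$, $B$, and $\omega/\sa$ have universally bounded eighth
moments. By \eqref{eq:taylorX} and H\"older's inequality,
\[
S^2\norm{X}_4^2\le C\Bigl[\gamma^2\norm{\bp}^2\norm{\bh}^2+\gamma^2\norm{\bp}^2\sa^2
+\bigl(L_\tau\gamma^2d\norm{\bh}^2\bigr)^2+\nu^2\Bigr].
\]
By Lemma~\ref{lem:envelope} and $\gamma dL\le1/8$, the four terms in the bracket
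are at most
\[
2\gamma^2L\Phi D,\qquad\gamma^2\sa^2D,\qquad
(\gamma D/8)^2\le\gamma^2L\Phi D,\qquad\gamma\sa^2\nu,
\]
respectively. Divide by $S\ge\max\{\Phi,b\}$ and use \eqref{eq:conditions} to get
\begin{equation}\label{eq:fourth}
S\norm{X}_4^2\le C\Bigl(\gamma L+\frac{\gamma\sa^2}{b}\Bigr)(\gamma D+\nu)
\le\frac C\ell(\gamma D+\nu).
\end{equation}

\paragraph{Pathwise bound.}
Split the step at $\by=\bx-\gamma\sqrt d\norm{\bh}B\bv$.
Lemma~\ref{lem:envelope} gives $\norm{\bp}\norm{\bh}\le2L\Phi$ and
$L_\tau\norm{\bh}^2\le2L^2\Phi$. Hence
\[
W_\tau(\by)\le\Phi\bigl(1+2\gamma L|AB|+\gamma^2dL^2B^2\bigr)\le\Phi\,e^{2\gamma L(A^2+B^2)} .
\]
By Lemma~\ref{lem:envelope}(a), the function $\sqrt{W_\tau+b}$ is
$\sqrt{L/2}$-Lipschitz. It is also at least $\sqrt b$. The rest of the step has
length $\gamma\sqrt d\,|\omega|$, so
\[
W_\tau(\bx-\gamma\bG)+b\le(W_\tau(\by)+b)\Bigl(1+\gamma|\omega|\sqrt{dL/(2b)}\Bigr)^2 .
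\]
By \eqref{eq:conditions}, $\gamma L\le1/\ell$ and
$\gamma\sqrt{dL/b}\le1/(\ell\sa)$. Combining the last two displays gives
\[
1+X\le e^{V/\ell},\qquad V:=2A^2+2B^2+\sqrt2\,|\omega|/\sa\ge0 .
\]
Suppose that $\epsilon_0\le1/60$. H\"older's inequality with three factors,
Lemma~\ref{lem:sphere}, and \eqref{eq:omega} then give
\begin{equation}\label{eq:expV}
\EE e^{2\epsilon_0V}\le
\Bigl(\EE e^{12\epsilon_0A^2}\;\EE e^{12\epsilon_0B^2}\;\EE e^{6\sqrt2\epsilon_0|\omega|/\sa}\Bigr)^{1/3}\le3 .
\end{equation}

\paragraph{The $q$th moment.}
For $t\in[0,1]$ we have $1-t\le1+tX\le e^{V/\ell}$. Since $q-1=\epsilon_0\ell$,
Taylor's formula yields
\begin{align*}
(1+X)^q&=1+qX+q(q-1)X^2\int_0^1(1-t)(1+tX)^{q-2}\,dt\\
&\le1+qX+q\,\epsilon_0\ell\,X^2e^{\epsilon_0V}.
\end{align*}
By Cauchy--Schwarz and \eqref{eq:expV}, it follows that
$\EE(1+X)^q\le1+q\zeta$, where $\zeta:=\EE X+\sqrt3\,\epsilon_0\ell\norm{X}_4^2$.
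In particular $\zeta\ge-1$, and Bernoulli's inequality gives
$\norm{1+X}_q\le1+\zeta$. Choose $\epsilon_0\le1/60$ so that
$\sqrt3\,\epsilon_0C\le1/8$ for the last constant in \eqref{eq:fourth}. Then
\eqref{eq:mean} and \eqref{eq:fourth} imply
\[
\bigl\|W_\tau(\bx-\gamma\bG)+b\bigr\|_q\le S(1+\zeta)\le\Phi-\tfrac34\gamma D+b+10\nu .
\]
Finally, parts (a) and (c) of Lemma~\ref{lem:envelope} give
$\Phi-\gamma D/4\le W_{\tau+\gamma/2}(\bx)$ and
$\gamma D/2\ge\mu\gamma\Phi\ge\mu\gamma W_{\tau+\gamma/2}(\bx)$. Substituting
these two bounds completes the proof.
\end{proof}

\subsection{Proofs for the Initial Phase and the Weights}

\begin{proof}[Proof of Lemma~\ref{lem:initial}]
If $\ell\le8d$, then $m=n=0$ and the claim is trivial. Assume $\ell>8d$. Let
$B_t$ and $\omega_t$ be the variables $B$ and $\omega$ of step $t$, and put
$a_t=\norm{\nabla W(\bx_t)}B_t$. By smoothness and $\gamma_tdL\le1$,
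\begin{align*}
W(\bx_{t+1})&\le W(\bx_t)-\gamma_ta_t(a_t+\omega_t)+\frac{\gamma_t}2(a_t+\omega_t)^2\\
&=W(\bx_t)-\frac{\gamma_t}2a_t^2+\frac{\gamma_t}2\omega_t^2
\le(1-\mu\gamma_tB_t^2)W(\bx_t)+\frac{\gamma_t}2\omega_t^2 .
\end{align*}
Each factor $1-\mu\gamma_tB_t^2$ lies in $[7/8,1]$. Therefore
\[
\max_{m\le k\le n}W(\bx_k)\le\Pi\,W(\bx_0)+\frac12\sum_{t<n}\gamma_t\omega_t^2,
\qquad\Pi:=\prod_{t<m}(1-\mu\gamma_tB_t^2).
\]

We first bound $\Pi$. Let $m_0$ be the first integer $t\ge0$ with $T_t\ge\ell$,
so that $T_{m_0}\le T_0+\ell$. If $m\le m_0$, then $\rho_m(\ell)\ge1/2$ and
$\Pi\le16\rho_m(\ell)^4$. Otherwise, use $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and
Lemma~\ref{lem:sphere} to get
\[
\EE\bigl[(1-\mu\gamma_tB_t^2)^\ell\mid\cF_t\bigr]
\le\EE\bigl[e^{-\ell\mu\gamma_tB_t^2}\mid\cF_t\bigr]
\le\exp\bigl(-\ell\mu\gamma_t+24\ell^2/T_t^2\bigr).
\]
Apply this for $m_0\le t<m$ and bound the earlier factors by $1$. Since
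$\sum_{t\ge m_0}T_t^{-2}\le2/T_{m_0}\le2/\ell$, Eq.~\eqref{eq:steps} gives
$\norm{\Pi}_\ell\le e^{52}(T_{m_0}/T_m)^4$. This is at most $C\rho_m(\ell)^4$,
because $T_m\ge\ell$. By Markov's inequality, $\Pi\le e\norm{\Pi}_\ell$ outside
an event of probability at most $e^{-\ell}$.

For the sum, apply \eqref{eq:omega} conditionally at each step, with
$\lambda=\gamma_t/(18d\sa^2\gamma_0)$. Chernoff's bound shows that, outside an
event of probability at most $e^{-\ell}$,
\[
\sum_{t<n}\gamma_t\omega_t^2\le18\sa^2\Bigl(\sum_{t<n}\gamma_t+d\gamma_0\ell\Bigr).
\]
Here $d\gamma_0\ell=\ell/(8\kappa\mu)$. Since $T_n\le5\kappa\ell$, we also have
$\sum_{t<n}\gamma_t\le\frac4\mu\bigl(\frac1{T_0}+\log\frac{5\ell}{32d}\bigr)\le\frac4\mu\log\frac\ell d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The bound on $P_t$ follows from \eqref{eq:steps}. As
$T_{t+1}\le\min\{2T_t,T_K\}$ for $t<K$, it implies
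\begin{equation}\label{eq:PT}
P_{t+1}/T_t\le C/T_K,\qquad P_{t+1}/T_t^2\le C/T_K^2 .
\end{equation}
This gives the bound on $b_*$.

Next, $\gamma_t\le1/L$ implies $L_{\tau_{t+1}}\le2/(1/L+\tau_t)$. Put $j=K-t$.
For the standard schedule, $\tau_t\ge2j/(\mu T_K)$. By \eqref{eq:PT} and
comparison with an integral, the sum is at most
\[
\frac{C}{\mu^2T_K^2}\sum_{j=1}^K\frac1{1/L+2j/(\mu T_K)}
\le\frac{C\log(1+2\kappa K/T_K)}{\mu T_K}\le\frac{C\log(e\kappa)}{\mu T_K}.
\]
For the tapered schedule, $K=T$ and $\gamma_t=4j/(\mu TT_t)$. Hence
\[
\tau_t\ge\frac{2}{\mu TN}\sum_{i=1}^ji\ge\frac{j^2}{\mu TN},
\qquad P_{t+1}\gamma_t^2\le\frac{Cj^2}{(\mu TN)^2}.
\]
Each of the $T$ summands is thus at most $C/(\mu TN)$.

Finally, for $k\in I_K$ we have
$\sum_{s=k}^{K-1}\gamma_s\le4(T_K-T_k)/(\mu T_k)\le4/L$. So $\tau_k\le2/L$.
Using $1-x\ge e^{-2x}$ on $[0,1/8]$, we also get $P_k\ge e^{-8/\kappa}\ge e^{-8}$.
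\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
Let $S_i=441\sum_{k<i}25^{2k}$, so that $0\le S_i\le25^{2i}$. Then
$\norm{\ba_i}^2=25^{2i}+S_i$, and $\dotprod{\ba_i,\ba_k}=S_k-21\cdot25^{2k}$ for
$k<i$. Hence
\begin{equation}\label{eq:gram}
1\le\lambda_i\norm{\ba_i}^2\le2,\qquad
\lambda_k\dotprod{\ba_i,\ba_k}\le-20\ \ (k<i),\qquad
\sum_{k>i}\lambda_k|\dotprod{\ba_i,\ba_k}|\le\frac{21}{624}\le1 .
\end{equation}
Also, $\beta_i\theta=10$ for odd $i$, and $0<\beta_i\theta\le1$ for even $i$. It
follows that $\norm{(\ba_i,\beta_i)}\le M$ and
$\norm{\bZ_i}\le\sqrt2\sum_{k\ge1}25^{-k}+2\theta\le1$.

Put $V_0=0$, and define affine functions $\phi_i$ and values $V_i$ recursively by
\[
\phi_i(\bZ)=V_{i-1}+\dotprod{(\ba_i,\beta_i),\bZ-\bZ_{i-1}},\qquad V_i=\phi_i(\bZ_i).
\]
The increment $V_i-V_{i-1}=-\lambda_i\norm{\ba_i}^2+\beta_i(r_i-r_{i-1})$ lies in
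$[8,9]$ for odd $i$ and in $[-3,-1]$ for even $i$. Thus all $V_i$ are
nonnegative, and $V_n\ge5n/2$.

We claim that $\phi_i(\bZ_j)\le V_j$ for all $i$ and $j$. Equality holds for
$j\in\{i-1,i\}$. For $j\le i-2$, Eq.~\eqref{eq:gram} gives
\begin{align*}
\phi_i(\bZ_j)&=V_{i-1}+\sum_{k=j+1}^{i-1}\lambda_k\dotprod{\ba_i,\ba_k}+\beta_i(r_j-r_{i-1})\\
&\le V_{i-1}-20(i-1-j)+10\le V_{i-1}-10(i-1-j)\le V_j .
\end{align*}
For $j>i$, it gives $\phi_i(\bZ_j)\le V_i+1+\beta_i(r_j-r_i)$. If $i$ is odd and
$j=i+1$, the right side is $V_i-9\le V_j$. In all other cases the right side is
at most $V_i+2$. The set $\{i+1,\dots,j\}$ then contains some number $m\ge1$ of
odd indices and at most $m+1$ even ones. So $V_j-V_i\ge8m-3(m+1)\ge2$, which
proves the claim.

Define $\varphi(\by,r):=\max\{0,\phi_1(\by,|r|),\dots,\phi_n(\by,|r|)\}$. Since
each $\beta_i$ is positive, $\varphi$ is convex and $\varphi\ge\phi_i$
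everywhere. It is also $M$-Lipschitz and even in $r$. By the claim,
$\varphi(\bZ_j)=V_j$ for all $j$. Thus $\varphi$ agrees with its affine minorant
$\phi_i$ at both ends of $[\bZ_{i-1},\bZ_i]$, and by convexity on the whole
segment. Hence $\nabla\phi_i=(\ba_i,\beta_i)$ is a subgradient there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
All asymptotic notation refers to $d\to\infty$ with the other parameters fixed.
We have $T=\cO(d)$ and $\gamma_t=\cO(1/d)$. With $s_t=\sum_{k<t}\gamma_k$,
uniformly in $t$,
\[
s_t=\frac4\mu\log\frac{T_t}{T_0}+\cO(1/d),\qquad
d\gamma_t=\bar\gamma(s_t)+\cO(1/d),\qquad s_T=s_*+\cO(1/d).
\]
We track the vector $\bm U_t=(z_t,\by_t,\norm{\bw_t}^2)\in\RR^{n+2}$. The
following estimates are uniform for $\bm U_t$ in a bounded set.

By \eqref{eq:Gform},
$\bG_t=\sqrt d\,(\sqrt d\,\bv_t^\top\nabla f(\bx_t;\xi_t)+\omega')\bv_t$, where
$|\omega'|\le L\alpha\sqrt d\norm{\bu_t}/2$. Since $\alpha d\to0$, every moment
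of $\omega'$ tends to zero. The vector $\nabla f(\bx_t;\xi_t)$ is bounded, and its
conditional second moment is $\norm{\nabla f(\bx_t)}^2+\psi'(z_t)^2$. The squared
norm of the first $n+1$ coordinates of $\bv_t$ lies in $[0,1]$ and has mean
$(n+1)/d$. Write $\bG_t^{\bw}$ for the $\bw$-block of $\bG_t$, and $\EE_t$ for
expectation given $\cF_t$. Lemma~\ref{lem:sphere} and H\"older's inequality give,
for every $\cF_t$-measurable unit vector $\ba$,
\begin{gather*}
\EE_t\dotprod{\ba,\bG_t}=\dotprod{\ba,\nabla f(\bx_t)}+o(1),
\qquad\EE_t\dotprod{\ba,\bG_t}^2=\cO(1),\\
\EE_t\norm{\bG_t^{\bw}}^2=d\bigl(\norm{\nabla f(\bx_t)}^2+\psi'(z_t)^2+o(1)\bigr),
\qquad\EE_t\norm{\bG_t}^4=\cO(d^2).
\end{gather*}
Combine these with the identity
$\norm{\bw_{t+1}}^2-\norm{\bw_t}^2=-2\gamma_t\dotprod{\bw_t,\bG_t^{\bw}}+\gamma_t^2\norm{\bG_t^{\bw}}^2$.
We obtain
\[
\bm U_{t+1}-\bm U_t=\gamma_t\bigl(\bm\Psi(s_t,\bm U_t)+o(1)\bigr)+\bm\zeta_t,
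\qquad\EE_t\bm\zeta_t=0,\qquad\EE_t\norm{\bm\zeta_t}^2=\cO(d^{-2}).
\]
Here, at $\bm U=(z,\by,r^2)$ with $r>0$ and with $\Theta$ as in \eqref{eq:ode},
\[
\bm\Psi(s,\bm U)=\bigl(-\mu z,\ -\nabla_{\by}\varphi_\tau(\by,r)-\mu\by,\
-2r\,\partial_r\varphi_\tau(\by,r)-2\mu r^2+2\Theta\bigr).
\]
This field is locally Lipschitz on $\{r>0\}$, and
$\bm U(s)=(e^{-\mu s},\by(s),r(s)^2)$ solves $\dot{\bm U}=\bm\Psi(s,\bm U)$. The
solution extends slightly beyond $s_*$, so it is defined at $s_T$ for large $d$.

Choose $\varepsilon>0$ so small that the closed $\varepsilon$-neighborhood of
this trajectory lies in $\{r>0\}$. Let $t_*$ be the first $t$ with
$\norm{\bm U_t-\bm U(s_t)}>\varepsilon$, or $T$ if there is none. By Doob's
inequality, $\max_{t\le t_*}\|\sum_{k<t}\bm\zeta_k\|$ has second moment
$\cO(T/d^2)=\cO(1/d)$. Up to $t_*$, the accumulated drift error and the
accumulated Euler discretization error are both $o(1)$. The discrete Gronwall
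inequality therefore gives $\max_{t\le t_*}\norm{\bm U_t-\bm U(s_t)}\to0$ in
probability. In particular, $t_*=T$ with probability tending to one, and
$\bm U_T\to\bm U(s_*)$ in probability.
\end{proof}

\end{document}
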